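# Short proofs for the telescopic facets of a relaxation of the routing and spectrum allocation problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertero, Kerivin, Marenco, and Wagler announced that three families of *telescopic inequalities* are valid for a relaxation of the routing and spectrum allocation problem, are separable in polynomial time, and define facets under conditions on the volumes and the number of slots. We prove these statements for positive volumes, after correcting misprints in the model and the inequalities, and we weaken the facet conditions. For the basic family, the facet proof evaluates an affine function at five types of points. The other two families reduce to this one by deleting a demand or by merging two demands. A single greedy scan separates all three. We also prove the announced result on cycle inequalities, except in one boundary case where it fails.

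*Keywords:* routing and spectrum allocation; integer programming; facets; separation; star inequalities

---

An instance of the *routing and spectrum allocation (RSA) problem* comprises (i) a directed network, (ii) a set $D$ of demands, each with two terminals and a volume $v(i)$, and (iii) a number $\bar s$ of slots. Every demand must receive a path between its terminals and $v(i)$ consecutive slots, and demands whose paths have a common arc must receive disjoint slots. Throughout, volumes are integers with $1\le v(i)\le\bar s$, the demands are indexed by non-increasing volume, and $v(A)=\sum_{k\in A}v(k)$.

Starting from the DR-AOV formulation of RSA in [1], Bertero, Kerivin, Marenco, and Wagler [2] introduced a relaxation without routing variables. Their main result, Theorem 4 of [2], concerns the left/right telescopic inequalities, and their Theorems 5 and 6 treat two variants. The announcement [2] contains no proofs, and we know of none published elsewhere.

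The left telescopic inequalities are instances of the *star inequalities* of Atamtürk, Nemhauser, and Savelsbergh [3], also known as *mixing inequalities* [4]. Their validity, the staircase points used below, and the role of the largest coefficient are familiar from that setting [3, 5], and so is greedy separation (see [6]). Those works concern other polyhedra, and we use none of their results. What we add is a direct facet proof for the present polytope and the two reductions that avoid repeating it for the variants.

The relaxation has an integer variable $\ell_p$ for the first slot of each demand $p$, and a binary variable $x_{pq}$ for each ordered pair of distinct demands, subject to

$$\ell_p+v(p)\le \ell_q+\bar s\,(1-x_{pq}), \tag{1}$$

$$x_{pq}+x_{qp}\le 1, \tag{2}$$

$$0\le \ell_p\le \bar s-v(p). \tag{3}$$

Let $RP(D,\bar s)$ be the convex hull of the solutions. Say that $p$ *precedes* $q$ if $\ell_p+v(p)\le\ell_q$. A solution is obtained by placing the demands anywhere in the spectrum, with overlaps allowed, and setting $x_{pq}=1$ for any collection of pairs in which $p$ precedes $q$. When describing a solution, we take unmentioned variables to be zero.

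In [2], constraint (1) is printed with $\bar s-v(p)$ in place of $\bar s$. This must be a misprint. For volumes $3,2$ and $\bar s=6$, it forces $\mathbf x=0$ and $\ell_1\le\ell_2\le\ell_1+2$, which contradicts both Theorems 1 and 4 of [2]. We point out the other corrections as they arise.

The variable $\ell_p$ is identically zero if $v(p)=\bar s$, and so is $x_{pq}$ if $v(p)+v(q)>\bar s$. *We discard all such variables.* The polytope is full-dimensional in the remaining ones, because the origin, the points $\{\ell_p=1\}$, and the points $\{\ell_q=v(p),\ x_{pq}=1\}$ are affinely independent solutions. We may therefore use the standard criterion: a valid inequality $S\ge0$, with $S$ affine and non-constant, defines a facet if and only if every affine function vanishing at its tight solutions is a multiple of $S$.

As observed in [2], the *reflection* $\ell_p\mapsto\bar s-v(p)-\ell_p$, $x_{pq}\mapsto x_{qp}$ is an affine symmetry of $RP(D,\bar s)$, since it reverses every precedence. Each "right" inequality below is the reflection of a "left" one, so only the latter needs a proof.

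For $A=\{j_1,\dots,j_t\}\subseteq D$ with $j_1<\dots<j_t$, put $M=v(j_1)$, or $M=0$ if $A=\emptyset$. Define

$$\alpha_{j_l}=v(j_l)-v(j_{l+1})\ \ (l<t),\qquad \alpha_{j_t}=v(j_t),\qquad T_A(w)=\sum_{k\in A}\alpha_kw_k .$$

These coefficients are non-negative and sum to $M$. (The formula printed in [2] gives these coefficients when $A$ is listed by increasing volume. In the order stated there it gives non-positive differences, although they are asserted to be non-negative.)

**Lemma 1.**

(a) *Let $h\ge0$. If $w_k\le1$ for all $k\in A$, and $w_k\le0$ whenever $v(k)>h$, then $T_A(w)\le\min\{h,M\}$.*

(b) *Given $C\subseteq D$ and $w\in\mathbb Q^C$, a set $A\subseteq C$ maximizing $T_A(w)$ can be found in $O(|D|)$ time.*

*Proof.* (a) The sum of $\alpha_k$ over the demands $k\in A$ with $v(k)\le h$ telescopes to the largest of their volumes, or is empty.

(b) We have $T_A(w)=\sum_{h=1}^{M}w_{k(h)}$, where $k(h)$ is the last demand of $A$ with volume at least $h$. Hence

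$$T_A(w)\le\sum_{h\ge1}\max\bigl(\{0\}\cup\{w_k: k\in C,\ v(k)\ge h\}\bigr).$$

Scan $C$ in order, keeping a demand when its weight is positive and exceeds all earlier weights. For each $h$, the demands of volume at least $h$ form an initial segment of the scan. The last one kept in this segment attains the maximum in the $h$-th term, and if none is kept that term is zero. So the kept set attains the bound. ∎

For $i\in D$ and $A\subseteq D\setminus\{i\}$, the *left* and *right telescopic inequalities* are

$$L_i:=\ell_i-\sum_{k\in A}\alpha_kx_{ki}\ge0,\qquad R_i:=\bar s-v(i)-\ell_i-\sum_{k\in A}\alpha_kx_{ik}\ge0. \tag{4}$$

**Theorem 1.** *The inequalities (4) are valid for $RP(D,\bar s)$ and are separable in $O(|D|^2)$ time. Suppose that $A\ne\emptyset$ and $\bar s\ge v(i)+M$, and let*

$$B=\{p\in D\setminus\{i\}: M<v(p)\le\bar s-v(i)\}.$$

*Then the affine functions vanishing at all solutions with $L_i=0$ are exactly the linear combinations of $L_i$ and the variables $x_{pi}$, $p\in B$. In particular, each inequality in (4) defines a facet if and only if $B=\emptyset$.*

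The hypotheses of Theorem 4 in [2] give $A\ne\emptyset$ and $\bar s>v(i)+v(A)$, and they make $M$ the largest volume in $D\setminus\{i\}$. Thus $B=\emptyset$, and that theorem follows. Its separation bound is $O(|D|^3)$.

*Proof.* If $x_{ki}=1$ then $v(k)\le\ell_i$, so Lemma 1(a) with $h=\ell_i$ gives validity. To separate, apply Lemma 1(b) once for each $i$.

For the remaining claims, we may assume that the volumes in $A$ are distinct. Indeed, if $v(j_l)=v(j_{l+1})$, removing $j_l$ changes neither $L_i$ nor $M$.

A tight solution has $\ell_i\le M$, so $x_{pi}=0$ for $p\in B$. Conversely, let the affine function $f$ vanish at all tight solutions. After subtracting multiples of $L_i$ and of the $x_{pi}$, $p\in B$, we may assume that $f$ involves neither $\ell_i$ nor these $x_{pi}$. For $k\in A$, define the staircase point

$$z^k:\qquad \ell_i=v(k),\qquad x_{mi}=1\ \text{ for all } m\in A \text{ with } v(m)\le v(k).$$

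It is a solution because $v(k)\le M\le\bar s-v(i)$, and it is tight by telescoping. Evaluate $f$ at the following tight solutions, in order.

| Solution | Range | Coefficient shown to be zero |
|---|---|---|
| the origin | | constant term |
| $\ell_p=1$ | $p\ne i$ | $\ell_p$ |
| $\ell_q=v(p),\ x_{pq}=1$ | $q\ne i$ | $x_{pq}$ |
| $z^k$ | $k=j_t,\dots,j_1$ | $x_{ki}$ |
| $z^{j_1}$ with $x_{pi}=1$ added | $p\notin A\cup\{i\}$, $v(p)\le M$ | $x_{pi}$ |

After the origin, each point has just one non-zero variable whose coefficient is not already known to vanish, namely the one in the last column. This accounts for all variables, so $f=0$. Finally, $L_i$ and the $x_{pi}$, $p\in B$, are linearly independent, so the facet criterion holds exactly when $B=\emptyset$. ∎

For distinct $i,j\in D$ and $A\subseteq D\setminus\{i,j\}$, the *middle telescopic inequality* is

$$\ell_j-\ell_i-v(i)\ \ge\ \sum_{k\in A}\alpha_k(x_{ik}+x_{kj}-1)-(\bar s-M)(1-x_{ij}). \tag{5}$$

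In [2], the sum is printed with $-x_{kj}$, and the last coefficient contains an unbound index $k$. The plus sign is needed for the purpose stated there, which is to detect demands lying between $i$ and $j$. The coefficient $\bar s-M$ is then forced: a smaller one cuts off the solution $\{\ell_i=\bar s-v(i)\}$, and a larger one only weakens (5).

**Theorem 2.** *The inequalities (5) are valid for $RP(D,\bar s)$ and are separable in $O(|D|^3)$ time. Inequality (5) defines a facet if $A\neq\emptyset$, $\bar s>v(i)+v(j)$, and $\bar s>M+\max\{v(i),v(j)\}$.*

This contains Theorem 5 of [2], and shows that $A$ need not contain a demand of maximum volume.

*Proof.* The slack of (5) is

$$S=L_j+R_i-(\bar s-M)x_{ij}.$$

If $x_{ij}=0$, validity follows from (4). If $x_{ij}=1$, apply Lemma 1(a) with $h=\ell_j-\ell_i-v(i)$, noting that $x_{ik}=x_{kj}=1$ implies $v(k)\le h$. To separate, write (5) as

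$$\ell_j-\ell_i-v(i)+\bar s(1-x_{ij})\ge T_A(w),\qquad w_k=x_{ik}+x_{kj}-x_{ij},$$

and apply Lemma 1(b) for each pair $(i,j)$.

Let $f$ be affine and vanish at all tight solutions. Consider the affine subspaces

$$U=\{\ell_i=\bar s-v(i),\ x_{ip}=x_{pi}=0\ \ \forall p\},\qquad V=\{\ell_j=0,\ x_{jp}=x_{pj}=0\ \ \forall p\}.$$

The solutions in $U$ are those of the instance with $i$ deleted, and $S=L_j$ on $U$. By Theorem 1, $f$ agrees on $U$ with a combination of $L_j$ and variables $x_{pj}$, $p\notin A\cup\{i,j\}$. By reflection, $f$ agrees on $V$ with a combination of $R_i$ and variables $x_{ip}$, $p\notin A\cup\{i,j\}$.

The first combination vanishes on $V$ and the second on $U$, so $f$ minus their sum vanishes on $U\cup V$. Every variable except $x_{ij}$ and $x_{ji}$ is free on $U$ or on $V$, and these two are zero there. Therefore

$$f=\lambda L_j+\mu R_i+\beta x_{ij}+\gamma x_{ji}+\sum_{p\notin A\cup\{i,j\}}(\delta_px_{pj}+\varepsilon_px_{ip}).$$

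The tight solution $\{\ell_i=\bar s-v(i),\ x_{ji}=1\}$ gives $\gamma=0$. For $c\in\{0,1\}$, the point

$$y^c:\qquad \ell_i=c,\quad \ell_j=c+v(i),\quad x_{ij}=1,\quad x_{ik}=1\ \text{ and }\ \ell_k=\bar s-v(k)\ \ (k\in A)$$

is a tight solution, with $L_j=c+v(i)$ and $R_i=\bar s-M-v(i)-c$. These two points give $\lambda=\mu$ and $\beta=-\lambda(\bar s-M)$.

Setting $\ell_p=\bar s-v(p)$ and $x_{ip}=1$ in $y^0$ preserves feasibility and tightness, so $\varepsilon_p=0$. Reflecting and exchanging the roles of $i$ and $j$ gives $\delta_p=0$. Hence $f=\lambda S$. ∎

For $i,j,A$ as above, the *left reinforced telescopic inequality* is

$$\ell_i\ \ge\ (v(j)+M)\,x_{ji}+\sum_{k\in A}\alpha_kx_{kj}-M, \tag{6}$$

and the right one is its reflection.

**Theorem 3.** *The left/right reinforced telescopic inequalities are valid for $RP(D,\bar s)$ and are separable in $O(|D|^3)$ time. They define facets if $A\ne\emptyset$, $\bar s\ge v(i)+v(j)+M$, and $M$ is the largest volume in $D\setminus\{i,j\}$.*

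This contains Theorem 6 of [2].

*Proof.* If $x_{ji}=0$, the right-hand side of (6) is at most zero. If $x_{ji}=1$, then (6) is the sum of $\ell_i\ge\ell_j+v(j)$ and $L_j\ge0$. To separate, write (6) as $\ell_i-v(j)x_{ji}\ge T_A(w)$ with $w_k=x_{kj}+x_{ji}-1$, and apply Lemma 1(b) for each pair $(i,j)$.

Let $S$ be the slack of (6), and let $f$ be affine and vanish at all tight solutions. Below, $p$ ranges over $D\setminus\{i,j\}$. Consider

$$W=\{\ell_i=\ell_j+v(j),\ \ x_{ji}=1,\ \ x_{ij}=0,\ \ x_{pi}=x_{jp}=0\ \ \forall p\}.$$

The solutions in $W$ are those of the instance in which $j$ and $i$ are merged into one demand $u$ of volume $v(j)+v(i)$. The correspondence is $\ell_u=\ell_j$, $x_{pu}=x_{pj}$, and $x_{up}=x_{ip}$. None of these variables is discarded, since $v(u)+v(p)\le\bar s$.

On $W$ we have $S=L_u$, and Theorem 1 applies with $B=\emptyset$. After subtracting a multiple of $S$, we may thus assume that $f$ vanishes on $W$, that is,

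$$f=\lambda(\ell_i-\ell_j-v(j))+\beta(1-x_{ji})+\gamma x_{ij}+\sum_p(\delta_px_{pi}+\varepsilon_px_{jp}).$$

In the tight solution of $W$ with $\ell_j=M$ and $x_{kj}=1$ for $k\in A$, we may set $x_{pi}=1$, so $\delta_p=0$. In the tight solution of $W$ with $\ell_j=0$ and $\ell_p=v(j)$, we may set $x_{jp}=1$, so $\varepsilon_p=0$.

Finally, $\{\ell_j=c,\ x_{kj}=1\ (k\in A)\}$ is a tight solution for both $c=M$ and $c=M+v(i)$, which gives $\lambda=\beta=0$. For the latter value we may also set $x_{ij}=1$, so $\gamma=0$. Hence $f=0$. ∎

The last family of [2] is not telescopic, but it is just as quick to treat. For a set $A=\{j_1,\dots,j_t\}$ of $t\ge2$ demands, now listed in any order, the *cycle inequality* is

$$x_{j_1j_2}+\dots+x_{j_{t-1}j_t}+x_{j_tj_1}\le t-1. \tag{7}$$

These are the dicycle inequalities of the acyclic subgraph polytope, and the separation argument below is the classical one [7].

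**Theorem 4.** *The inequalities (7) are valid for $RP(D,\bar s)$ and are separable in $O(|D|^3)$ time at points with $0\le\mathbf x\le1$. Inequality (7) defines a facet if $\bar s>v(A)$.*

Theorem 7 of [2] assumes $\bar s\ge v(D)$. This implies our hypothesis unless $A=D$ and $\bar s=v(D)$, and that case has to be excluded. For two unit demands and $\bar s=2$, the polytope has dimension four, while (7) has only two tight solutions.

*Proof.* Validity holds because $x_{pq}=1$ implies $\ell_p<\ell_q$. A violated inequality is a directed cycle of length less than one for the arc lengths $1-x_{pq}$, and the Floyd–Warshall algorithm finds a shortest cycle.

Delete any one arc of the cycle and set the variables of the other $t-1$ arcs to one. Place $A$ as a block of consecutive demands in the resulting order, and place the other demands anywhere. This gives a tight solution. Let $f$ be affine and vanish at all tight solutions.

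Each variable $\ell_p$ can be changed alone in some such solution. If $p\in A$, start the block at slot $0$, end it with $p$, and move $p$ one slot to the right. Each variable $x_{pq}$ off the cycle can also be changed alone, because $p$ can be made to precede $q$. If $p\in A$, start the block with $p$ at slot $0$, and put $q$ at the right end of the spectrum if $q\notin A$. If $p\notin A$, put $p$ at slot $0$ and $q$ at the right end, ending the block with $q$ if $q\in A$.

Thus $f$ involves only the $t$ cycle variables. It vanishes at the $t$ binary vectors with exactly one zero, which affinely span the hyperplane defined by (7). So $f$ is a multiple of the slack of (7). ∎

The conditions in Theorems 2 and 3 are only claimed to be sufficient, and exact ones might be obtained from the same reductions. We have not addressed the question, raised in [2], of when these facets carry over to the full DR-AOV formulation.
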